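# Exact Privacy Accounting for Unlearning by Noisy Fine-Tuning

Claude

*Autonomous unpublished manuscript*

## Abstract

Noisy fine-tuning with clipped gradients (Koloskova et al., 2025) certifies $(\varepsilon,\delta)$-unlearning for arbitrary losses. Its existing analyses need a noise variance proportional to $\log(1/\delta)/\varepsilon^2$, however long the method runs. We determine the exact worst-case guarantee of this method. For every $\varepsilon$ and every number of steps, the best $\delta$ is given by a one-dimensional recursion, regardless of the model dimension. The proof uses Gaussian isoperimetry to compare signed measures.

Without regularization, we then find the least sufficient noise up to absolute constants. For long runs, the factor $\log(1/\delta)/\varepsilon^2$ becomes $(\log\log(1/\delta))^2/\varepsilon$. With regularization, the noise need not depend on $\varepsilon$ or $\delta$, and $\delta$ decays doubly exponentially in the number of steps.

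## 1 Introduction

Certified unlearning asks for a proof that an updated model reveals almost nothing about data that has been withdrawn. Such proofs are hard to obtain for neural networks, whose losses are not convex and have no usable smoothness constant. Koloskova et al. (2025) avoid both assumptions. They clip the trained model, then fine-tune it on the remaining data with clipped gradients and Gaussian noise.

Their certificate requires a noise level that stays bounded away from zero as the number of steps grows. Dolgova and Stich (2026) computed this floor and linked it to a severe loss of accuracy. They noted that their lower bound concerns the shifted Rényi analysis, which leaves open whether the algorithm itself needs that much noise.

We show that it does not, and we find how much it needs. The algorithm is unchanged and we add no assumptions. Our contributions are:

- **An exact accountant.** A scalar recursion gives the worst-case $\delta$ over all losses, training algorithms and dimensions (Theorem 4.1).
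- **The optimal noise without regularization.** We prove upper and lower bounds that match up to absolute constants for every number of steps (Theorem 4.2).
- **Sharp rates with regularization.** Any positive noise level suffices, and $\log(1/\delta)$ grows at the same exponential rate as under weight decay with no gradients (Theorem 4.3).

### 1.1 Related Work

**Certified unlearning.** The closest results are Theorems 4.1 and A.9 of Koloskova et al. (2025) and their optimization by Dolgova and Stich (2026). The latter also give a block-wise variant, which keeps the same scalar noise variance. Langevin-based certificates (Chourasia and Shah, 2023; Chien et al., 2024) need smooth losses and noisy training. Sarmasarkar et al. (2026) test unlearning certificates empirically.

**Amplification by iteration.** The shifted-divergence method of Feldman et al. (2018) has been sharpened for convex losses (Altschuler and Talwar, 2022; Bok et al., 2024) and extended to general moduli of continuity (Bravo et al., 2025). Balle et al. (2019) and Asoodeh and Diaz (2023) contract the hockey-stick divergence directly. For uniformly mixing kernels, Balle et al. already show that a smaller $\delta$ gives stronger contraction. Cebere et al. (2025) audit DP-SGD with a one-dimensional threshold loss landscape and find numerical evidence of non-convex amplification. Our extremal instance is of their type. We prove that no instance in any dimension is worse.

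**Comparison with one-dimensional processes.** Reflection coupling (Lindvall and Rogers, 1986) bounds total variation through a scalar process, also in discrete time (Eberle and Majka, 2019; Durmus et al., 2024). Those methods address $\varepsilon=0$ and already give geometric convergence under weight decay, so we do not claim convergence itself as new. Related comparisons are known for diffusions with bounded drift (Qian and Zheng, 2002) and for parabolic equations (Andrews and Clutterbuck, 2013). To our knowledge, the exact comparison for $\varepsilon>0$ and the resulting rates are new.

## 2 Problem Statement

An arbitrary training algorithm $\mathcal A$ maps a dataset $\mathcal D$ to a model $\hat x\in\mathbb R^d$. Given a forget set $\mathcal D_f\subset\mathcal D$, an unlearning algorithm returns $\mathcal U(\hat x,\mathcal D,\mathcal D_f)$. Write $\mathcal D_r=\mathcal D\setminus\mathcal D_f$ for the retain set. The hockey-stick divergence is
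$$\mathrm E_\varepsilon(X\|X')=\sup_A\big(\Pr[X\in A]-e^\varepsilon\Pr[X'\in A]\big),$$
where $A$ ranges over Borel sets.

**Definition 2.1** (Koloskova et al., 2025). $\mathcal U$ achieves $(\varepsilon,\delta)$-unlearning if there is a certifying algorithm $\bar{\mathcal A}$ with the following property. For all $\mathcal D_f\subset\mathcal D$, the divergence $\mathrm E_\varepsilon$ between $\mathcal U(\mathcal A(\mathcal D),\mathcal D,\mathcal D_f)$ and $\bar{\mathcal A}(\mathcal D_r)$ is at most $\delta$ in both directions.

**The certifier.** As in the earlier work, we take $\bar{\mathcal A}(\mathcal D_r)=\mathcal U(\mathcal A(\mathcal D_r),\mathcal D_r,\varnothing)$. All our optimality claims refer to this certifier. Little is lost by fixing it. Applying Definition 2.1 to both $(\mathcal D,\mathcal D_f)$ and $(\mathcal D_r,\varnothing)$ turns an $(\varepsilon,\delta)$ guarantee for any certifier into a $(2\varepsilon,(1+e^\varepsilon)\delta)$ guarantee for this one.

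**Notation.** $\Phi$ is the standard normal distribution function, $\bar\Phi=1-\Phi$, and $\varphi_\sigma$ is the density of $\mathcal N(0,\sigma^2)$. We write $\Pi_C$ for projection onto the centered ball of radius $C$, and set $\operatorname{sgn}0=0$. The letter $K$ denotes absolute constants.

## 3 Algorithm

**Gradient clipping.** Fix $C_0,C_1,\gamma,\sigma>0$ and $\lambda\ge0$ with $\gamma\lambda<1$. The method of Koloskova et al. releases the last iterate $x_T$ of
$$x_0=\Pi_{C_0}(\hat x),\qquad x_{t+1}=x_t-\gamma\big(\Pi_{C_1}(g_t(x_t))+\lambda x_t\big)+\xi_{t+1}.\tag{1}$$
The $\xi_t\sim\mathcal N(0,\sigma^2I_d)$ are independent. The stochastic gradients $g_t(\cdot)$ are Borel maps computed from $\mathcal D_r$, with batches chosen independently of $\hat x$ and the noise. Let $x_t'$ denote the same process started from $\Pi_{C_0}(\mathcal A(\mathcal D_r))$. Throughout,
$$\rho=1-\gamma\lambda,\qquad c=\gamma C_1 .$$

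**Threshold accountant.** Given $\varepsilon\ge0$, define functions on the real line by
$$\begin{aligned}f_1(x)&=\varphi_\sigma(x-\rho C_0-c)-e^\varepsilon\varphi_\sigma(x+\rho C_0+c),\\ f_{t+1}(x)&=\int f_t(s)\,\varphi_\sigma\big(x-\rho s-c\operatorname{sgn}f_t(s)\big)\,ds,\end{aligned}\tag{2}$$
and return
$$\delta_T(\varepsilon)=\int\max\{f_T(x),0\}\,dx .$$
Each $f_t$ changes sign at a single threshold $z_t$ (Lemma A.1). One step rescales by $\rho$, moves the positive part right and the negative part left, and convolves with the noise. Positive and negative mass cancel where they overlap.

## 4 Theoretical Analysis

We first state the guarantees and then compare them with earlier certificates. The proofs are in Appendix A.

### 4.1 Unlearning Guarantees

**Theorem 4.1 (Exact accountant).** *Let $T\ge1$ and $\varepsilon\ge0$.*

1. *For every dimension, loss and training algorithm, $T$ iterations of (1) achieve $(\varepsilon,\delta_T(\varepsilon))$-unlearning.*
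2. *In every dimension there is an instance, with records visited in a fixed order, for which $\mathrm E_\varepsilon(x_T\|x_T')=\delta_T(\varepsilon)$.*
3. *The supremum of $\mathrm E_\varepsilon(x_T\|x'_T)$ over instances of all dimensions is still $\delta_T(\varepsilon)$ if all records must share one $C^\infty$ loss. In particular, the bound is tight for every batch sampling rule.*

The shifted Rényi analysis charges for a separation of $2c$ between the runs at every step. Both runs apply the same update, however, so mass that their laws already share cannot be separated again. We keep this cancellation by following the signed measure $\mathrm{Law}(x_t)-e^\varepsilon\mathrm{Law}(x_t')$. The key step, Lemma A.5, shows that Gaussian noise preserves a bound on the distance between its positive and negative parts, at all mass levels simultaneously.

Theorem 4.1 identifies the least noise that works for all losses as
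$$\sigma_\star(T)=\inf\{\sigma>0:\delta_T(\varepsilon)\le\delta\}.$$
The next two theorems estimate it.

**Theorem 4.2 (Without regularization).** *Let $\lambda=0$, $\varepsilon\in(0,1]$, $L=\log(\varepsilon/\delta)\ge3$ and $R=C_0+\gamma C_1$. For every $T\ge1$,*
$$\frac1K\left(\frac{R^2L}{\varepsilon^2T}+\frac{\gamma C_1R\log^2L}{\varepsilon}\right)\le\sigma_\star^2(T)\le K\left(\frac{R^2L}{\varepsilon^2T}+\frac{\gamma C_1R\log^2L}{\varepsilon}\right).$$
*The upper bound also holds for $\lambda>0$.*

The first term is the variance of one Gaussian mechanism, spread over $T$ steps. The second is the cost of allowing arbitrary losses. It does not grow with $T$, and it depends on $\delta$ only through an iterated logarithm.

**Theorem 4.3 (With regularization).** *Let $\gamma\lambda\in(0,1)$, $\varepsilon\in(0,1]$, $\delta\in(0,1)$ and $\kappa=C_1\sqrt{1-\rho^2}/(\lambda\sigma)$.*

1. *For every $\sigma>0$, algorithm (1) achieves $(\varepsilon,\delta)$-unlearning once*
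$$T\ge\frac K{\gamma\lambda}\left[\log\Big(1+\frac{\lambda C_0}{C_1}\Big)+e^{\kappa^2/2+2\kappa}\log\frac2\varepsilon+\log\log\frac e\delta\right].$$
2. *As $T\to\infty$ with the other parameters fixed, $\log(1/\delta_T(\varepsilon))=\Theta(\rho^{-2T})$.*
3. *As $T\to\infty$ with $\varepsilon,\delta,\gamma,\lambda,C_0,C_1$ fixed,*
$$\sigma_\star^2(T)=(1+o(1))\,\frac{\gamma(2-\gamma\lambda)\,C_1^2}{2\lambda\log T}.$$

For example, $\sigma^2=2\gamma C_1^2/\lambda$ gives $\kappa\le1$. The privacy target then affects only the number of steps, through $\log(1/\varepsilon)+\log\log(1/\delta)$. Part 3 shows that the factor $e^{\kappa^2/2}$ in part 1 has the correct exponent.

### 4.2 Theoretical Comparison

By Theorem 4.1, no certificate for (1) that covers all losses and training algorithms can give a smaller $\delta$ than (2). Table 1 shows the size of the gain.

| Certificate | Noise variance per step | Iterations |
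|---|---|---|
| $\lambda=0$, prior work | $\gamma C_0C_1\,\ell/\varepsilon^2$ | $\dfrac{C_0}{\gamma C_1}$ |
| $\lambda=0$, Theorem 4.2 | $\gamma C_0C_1(\log\ell)^2/\varepsilon$ | $\dfrac{C_0}{\gamma C_1}\cdot\dfrac{\ell}{\varepsilon(\log\ell)^2}$ |
| $\lambda>0$, prior work | $(\gamma C_1^2/\lambda)\,\ell/\varepsilon^2$ | $\dfrac1{\gamma\lambda}\log\dfrac{\lambda C_0}{C_1}$ |
| $\lambda>0$, Theorem 4.3 | $\gamma C_1^2/\lambda$ | $\dfrac1{\gamma\lambda}\log\dfrac{\lambda C_0\,\ell}{C_1\varepsilon}$ |

*Table 1. Here $\ell=\log(1/\delta)$ and absolute constants are omitted. We assume $\varepsilon\le1$, $\delta\le\varepsilon^2/25$ and $\gamma C_1\le C_0$. The last two rows assume $\lambda C_0\ge2C_1$.*

**Prior certificates.** Theorem 4.1 of Koloskova et al. (2025) prescribes
$$\sigma^2=\frac{9\ell}{\varepsilon^2T}(C_0+\gamma C_1T)^2\qquad\text{and}\qquad\sigma^2=\frac{72\gamma\lambda\ell}{\varepsilon^2}\Big(C_0\rho^T+\frac{C_1}\lambda\Big)^2$$
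for $\lambda=0$ and for $\gamma\lambda\in(\frac12,1)$, respectively. Dolgova and Stich (2026) optimize the underlying Rényi bound under the standard conversion to $(\varepsilon,\delta)$. For every $T$, it requires a variance at least of order $\gamma C_1\min\{C_0,C_1/\lambda\}\,\ell/\varepsilon^2$.

**Without regularization.** The true floor is lower by a factor of order $\ell/(\varepsilon\log^2\ell)$. The total variance $T\sigma^2$ has the same order in the first two rows, and that much is needed even for a constant loss. The gain is that, for the same total noise, the gradient steps may travel farther by this factor.

**With regularization.** The whole factor $\ell/\varepsilon^2$ disappears from the noise, and only its logarithm enters the number of steps. The accumulated noise variance per coordinate, at most $\sigma^2/(1-\rho^2)$, falls by the same factor.

## 5 Conclusion and Future Work

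The worst case of noisy fine-tuning with gradient clipping is one-dimensional, and it needs much less noise than earlier certificates prescribe. Theorem A.6 extends the exact accountant to varying step sizes and noise levels.

These results concern the certificate only. We prove no accuracy guarantee and report no experiments. The constants $K$ from our proofs are large, so noise should be calibrated with (2). It remains open to find exact accountants for methods with momentum, and for DP-SGD, where the sensitive record is used repeatedly.

## A Proofs

### A.1 Theorem 4.1: Exact Accountant

**Preliminaries.** All signed measures are finite and Borel. We write $\mu^\pm$ for the Jordan parts of $\mu$, $\psi_\#\mu$ for its image under $\psi$, and $[x]$ for the unit mass at $x$. For sets, $\operatorname{dist}(A,B)=\inf_{x\in A,\,y\in B}\|x-y\|$.

A signed measure $\nu$ on $\mathbb R$ *splits at $z$* if $\nu^+$ and $\nu^-$ are nonzero and concentrated on $(z,\infty)$ and $(-\infty,z)$, respectively. Strictly increasing maps preserve splitting. So does Gaussian noise, by a case of the variation-diminishing property (Karlin, 1968).

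**Lemma A.1.** *If $\nu$ splits, then the density of $\nu*\mathcal N(0,\sigma^2)$ is negative to the left of some point and positive to its right.*

*Proof.* Let $\nu$ split at $z$. The density at $x$, divided by $\varphi_\sigma(x-z)$, equals
$$\int e^{(s-z)(x-z)/\sigma^2-(s-z)^2/(2\sigma^2)}\,\nu(ds).$$
As $x$ runs over $\mathbb R$, the integral against $\nu^+$ increases strictly from $0$ to $\infty$. The integral against $\nu^-$ decreases from $\infty$ to $0$. ∎

**Lemma A.2.** *For $\xi\sim\mathcal N(0,I_d)$, let $h_A(x)=\Phi^{-1}(\Pr[x+\xi\in A])$. If $A$ and $B$ are disjoint Borel sets of positive Lebesgue measure, then $h_A$ and $h_{B^c}$ are finite and 1-Lipschitz, and*
$$h_{B^c}\ge h_A+\operatorname{dist}(A,B).$$

The Lipschitz bound is the Neyman–Pearson lemma for two Gaussians with identity covariance. The inequality is Gaussian isoperimetry (Sudakov and Tsirelson, 1974; Borell, 1975): the open $r$-neighborhood of a set of standard Gaussian measure $\Phi(a)$ has measure at least $\Phi(a+r)$.

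The proof of the theorem maintains the following relation.

**Definition A.3.** Let $\mu$ be a signed measure on $\mathbb R^d$, and let $\nu$ split. Write $\mu\preceq\nu$ if:

- (i) $\mu(\mathbb R^d)=\nu(\mathbb R)$ and $\mu^+(\mathbb R^d)\le\nu^+(\mathbb R)$;
- (ii) for all Borel sets $A,B$ and reals $a,b$,
$$\mu^+(A)>\nu^+((a,\infty))\ \text{ and }\ \mu^-(B)>\nu^-((-\infty,b))\quad\Longrightarrow\quad\operatorname{dist}(A,B)\le a-b .$$

**Lemma A.4 (Update step).** *Let $\rho>0$, $c\ge0$, and let $\psi:\mathbb R^d\to\mathbb R^d$ be Borel with $\|\psi(x)-\psi(y)\|\le\rho\|x-y\|+2c$ for all $x,y$. Let $\nu$ split at $z$, and put $S(s)=\rho s+c\operatorname{sgn}(s-z)$. If $\mu\preceq\nu$, then $\psi_\#\mu\preceq S_\#\nu$.*

*Proof.* We have $(\psi_\#\mu)^\pm\le\psi_\#(\mu^\pm)$, while $(S_\#\nu)^\pm$ is exactly the image of $\nu^\pm$ under $s\mapsto\rho s\pm c$. This gives (i).

If $A,B,a,b$ satisfy the premise of (ii) for the new pair, then $\psi^{-1}A$, $\psi^{-1}B$, $(a-c)/\rho$ and $(b+c)/\rho$ satisfy it for $(\mu,\nu)$. Hence
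$$\operatorname{dist}(A,B)\le\rho\operatorname{dist}(\psi^{-1}A,\psi^{-1}B)+2c\le a-b.\qquad∎$$

**Lemma A.5 (Noise step).** *If $\mu\preceq\nu$, then $\mu*\mathcal N(0,\sigma^2I_d)\preceq\nu*\mathcal N(0,\sigma^2)$.*

*Proof.* Rescale so that $\sigma=1$. Call the convolved measures $\tilde\mu$ and $\tilde\nu$, let $m$ be the common total mass, and let $\nu$ split at $z$. If $\mu^+$ or $\mu^-$ is zero, then (ii) is vacuous for $\tilde\mu$, and $\tilde\mu^+(\mathbb R^d)=\max\{m,0\}\le\tilde\nu^+(\mathbb R)$. So assume both are nonzero.

*Step 1: one shift serves all mass levels.* For a 1-Lipschitz function $h:\mathbb R^d\to\mathbb R$, define
$$\begin{aligned}I&=\{\theta:\ \mu^+(h>\theta+a)>\nu^+((a,\infty))\text{ for some }a\},\\ J&=\{\theta:\ \mu^-(h<\theta+b)>\nu^-((-\infty,b))\text{ for some }b\}.\end{aligned}$$
Both sets are nonempty because $\mu^\pm\ne0$, and open by continuity of measure. The set $I$ is closed downward and $J$ is closed upward.

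Take $\theta\in I$ and $\theta'\in J$, with witnesses $a$ and $b$. The Lipschitz property and (ii) give
$$(\theta+a)-(\theta'+b)\le\operatorname{dist}\big(\{h>\theta+a\},\{h<\theta'+b\}\big)\le a-b,$$
so $\theta\le\theta'$. Thus $\vartheta(h):=\sup I$ is finite and belongs to neither $I$ nor $J$. By the definition of $I$,
$$h'\ge h+r\quad\Longrightarrow\quad\vartheta(h')\ge\vartheta(h)+r.\tag{3}$$

*Step 2: comparison with a half-line.* Write $\vartheta=\vartheta(h)$. For $a\ge z$, since $\vartheta\notin I$,
$$\mu(h>\vartheta+a)\le\nu^+((a,\infty))=\nu((a,\infty)).$$
For $a<z$, since $\vartheta\notin J$,
$$\mu(h\ge\vartheta+a)\le m+\mu^-(h<\vartheta+a)\le m+\nu^-((-\infty,a))=\nu([a,\infty)).$$
Strict and weak inequalities give different masses for only countably many $a$. Integrating against $\varphi_1(\vartheta+a)\,da$ therefore yields
$$\int\Phi(h)\,d\mu\le\int\Phi(\vartheta+s)\,\nu(ds)=\tilde\nu((-\vartheta,\infty)).$$
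Take $h=h_A$, where $A$ and $A^c$ have positive Lebesgue measure. Then
$$\tilde\mu(A)\le\tilde\nu\big((-\vartheta(h_A),\infty)\big).\tag{4}$$
Every other Borel set has $\tilde\mu(A)\in\{0,m\}$. This proves (i).

*Step 3: the distance bound.* Let $A,B,a,b$ satisfy the premise of (ii) for $(\tilde\mu,\tilde\nu)$. Intersect $A$ with the set where the density of $\tilde\mu$ is positive, and $B$ with the set where it is negative. This preserves the premise and cannot decrease the distance. Now $A$ and $B$ are disjoint and have positive Lebesgue measure.

Put $\alpha=-\vartheta(h_A)$ and $\beta=-\vartheta(h_{B^c})$. Applying (4) to $A$ and to $B^c$ gives
$$\tilde\nu^+((a,\infty))<\tilde\mu(A)\le\tilde\nu^+((\alpha,\infty)),$$
$$\tilde\nu^-((-\infty,b))<-\tilde\mu(B)=\tilde\mu(B^c)-m\le\tilde\nu((\beta,\infty))-m\le\tilde\nu^-((-\infty,\beta)).$$
Hence $\alpha<a$ and $\beta>b$. Lemma A.2 and (3) give $\operatorname{dist}(A,B)\le\alpha-\beta<a-b$. ∎

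**Main proof.** We prove the upper bound for general schedules $\rho_t,\sigma_t>0$ and $c_t\ge0$. Let $\nu_0=[C_0]-e^\varepsilon[-C_0]$ and $z_0=0$, and define
$$S_t(s)=\rho_ts+c_t\operatorname{sgn}(s-z_t),\qquad\nu_{t+1}=\big((S_t)_\#\nu_t\big)*\mathcal N(0,\sigma_t^2),$$
where $z_{t+1}$ is the point at which $\nu_{t+1}$ splits. For constant parameters and $t\ge1$, the density of $\nu_t$ is $f_t$.

**Theorem A.6.** *Let $\psi_t$ be Borel maps with $\|\psi_t(x)-\psi_t(y)\|\le\rho_t\|x-y\|+2c_t$ for all $x,y$. Run $x_{t+1}=\psi_t(x_t)+\mathcal N(0,\sigma_t^2I_d)$ from two points at distance at most $2C_0$. Then*
$$\mathrm E_\varepsilon(x_T\|x_T')\le\nu_T^+(\mathbb R).$$
*The maps and starting points may be random, if they are independent of the noise. Equality holds for $d=1$, $\psi_t=S_t$ and starting points $\pm C_0$.*

*Proof.* Since $\mathrm E_\varepsilon$ is jointly convex, we may condition on the maps and starting points. Let $\mu_t=\mathrm{Law}(x_t)-e^\varepsilon\mathrm{Law}(x_t')$.

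We have $\mu_0\preceq\nu_0$. Indeed, (i) is clear, and the premise of (ii) forces $x_0\in A$, $x_0'\in B$, $a\ge C_0$ and $b\le-C_0$. Lemmas A.4 and A.5 give $\mu_T\preceq\nu_T$ by induction. Since $\mathrm E_\varepsilon(x_T\|x_T')=\mu_T^+(\mathbb R^d)$, condition (i) is the claim. In the stated scalar case, $\mu_t=\nu_t$ for all $t$. ∎

*Proof of Theorem 4.1.* Give both runs the same batches. The maps $\psi_t(x)=\rho x-\gamma\Pi_{C_1}(g_t(x))$ satisfy the hypothesis of Theorem A.6, and $\|x_0-x_0'\|\le2C_0$. Applying that theorem in both directions proves part 1.

For part 2, write $x=(s,y)\in\mathbb R\times\mathbb R^{d-1}$. Let $\mathcal A$ output $(C_0,0)$ if the record to be forgotten is present, and $(-C_0,0)$ otherwise. Give the retained record visited at step $t$ the loss $-C_1|s-z_t|$. The iterates avoid the kinks almost surely, and the first coordinate is updated by $S_t$. This is the equality case.

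For part 3, we use the remaining coordinates as a clock. In the instance above, $y_t\sim\mathcal N(0,v_tI_{d-1})$, where $v_t=\sigma^2\sum_{k=0}^{t-1}\rho^{2k}$ is strictly increasing. Choose a smooth function $\chi$ that equals $z_t$ on an open neighborhood of $v_t$, for each $t<T$. Choose a smooth function $\omega$ with $\omega(u)=|u|$ for $|u|\ge\eta$. Give every record the loss
$$-C_1\,\omega\big(s-\chi(\|y\|^2/d)\big).$$
Driven by the same noise, the new runs agree with the old ones as long as $\|y_t\|^2/d$ lies in the neighborhood of $v_t$ and $|s_t-z_t|>\eta$. As $d\to\infty$ and $\eta\to0$, this holds for all $t<T$ with probability tending to one. So the divergence tends to $\delta_T(\varepsilon)$. ∎

We will use two consequences of Theorem A.6.

- *Lower bounds.* Any scalar chain that starts at $\pm C_0$ and adds a drift of size at most $c$ to $\rho s$ gives a lower bound on $\delta_T(\varepsilon)$.
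- *Monotonicity.* $\delta_T(\varepsilon)$ is nonincreasing in $\lambda$ and in $\sigma$, because the admissible class shrinks once lengths are measured in units of $\sigma$. By data processing, it is also nonincreasing in $T$.

### A.2 Theorem 4.2: Without Regularization

**Preliminaries.** These apply to all $\rho\in(0,1]$. Let $G$ be standard normal. For $x\ge0$, the Mills ratio bound gives
$$\mathbb E[G\mid G>x]=\frac{\varphi_1(x)}{\bar\Phi(x)}\le1+x,\qquad\bar\Phi(x)\ge\frac{e^{-x^2/2}}{3(1+x)}\ge e^{-(x+2)^2/2}.\tag{5}$$
For $\varepsilon\in(0,1]$ and $a>0$,
$$\mathrm E_\varepsilon(G+a\|G)=\mathbb E\big(1-e^{\varepsilon-a^2/2-aG}\big)_+\ge\tfrac\varepsilon2\,\bar\Phi(2\varepsilon/a).\tag{6}$$

Let $X_t$ and $X_t'$ be the scalar chains with maps $S_t$, started at $C_0$ and $-C_0$. Their laws $P_t,P_t'$ satisfy $\nu_t=P_t-e^\varepsilon P_t'$. Put
$$V_t=\sigma^2\sum_{k=1}^t\rho^{-2k},\qquad D_t=C_0+c\sum_{k=1}^t\rho^{-k},\qquad m_t=\frac{D_t}{\sqrt{V_t}}.$$
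Realize the noise of $X$ through a Brownian motion $W$, so that $\sum_{k\le t}\rho^{-k}\xi_k=W(V_t)$. Let $G_t=W(V_t)/\sqrt{V_t}$. For $t\ge1$ and $w\ge0$, define
$$H_t(w)=\{s:\rho^{-t}s>D_t+w\sqrt{V_t}\},\qquad\Lambda_t(w)=\frac{P_t(H_t(w))}{P_t'(H_t(w))}.$$
Since every drift has size at most $c$,
$$X_t\in H_t(w)\Rightarrow G_t>w,\qquad P_t'(H_t(w))\ge\bar\Phi(w+2m_t).\tag{7}$$
Finally, let
$$\Omega_t=\{W(v)>-D_k\text{ for all }1\le k\le t,\ v\in[V_{k-1},V_k]\},\qquad M_t(w)=\mathbb E\big[\mathbf 1_{\Omega_t}e^{wG_t-w^2/2}\big]\le1 .$$

The next lemma moves a bound on the likelihood ratio farther into the tail as time passes.

**Lemma A.7.** *Let $t\ge1$ and $w\ge0$.*

- *(a) $\Lambda_t(w)\le1+\Pr[\Omega_t,\,G_t>w]\,/\,\bar\Phi(w+2m_t)$.*
- *(b) If $t'>t$, $r=\sqrt{V_t/V_{t'}}$ and $0\le rw'\le w$, then*
$$\Lambda_{t'}(w')\le\Lambda_t(w)+M_t(w)\,\frac{e^{-w'^2/2-(w-rw')^2/2}}{\bar\Phi(w'+2m_{t'})}.$$
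- *(c) If $\Lambda_t(w)\le e^\varepsilon$, then $\delta_t(\varepsilon)\le M_t(w)e^{-w^2/2}$.*

*Proof.* We use reflection coupling. On $[V_{k-1},V_k]$, interpolate the rescaled chain by $\rho^{-k}S_{k-1}(X_{k-1})+W(v)-W(V_{k-1})$. Interpolate $X'$ in the same way, driving it by the increments of $-W$ until the paths meet and by those of $W$ afterwards. Its driving process is a Brownian motion by the reflection principle.

The maps $S_k$ are strictly increasing, so the gap between the paths stays positive until they meet. Until then, it is at most $2D_k+2W(v)$ on $[V_{k-1},V_k]$. Hence $X_t\ne X'_t$ implies $\Omega_t$, and for every Borel set $A$,
$$(P_t-P_t')^+(A)\le\Pr[\Omega_t,\,X_t\in A].$$
With (7), this proves (a).

By Lemma A.1 and induction, $P_t-\Lambda P_t'$ splits for every $\Lambda>0$. Taking $\Lambda=1$ shows that $\Lambda_t(w)\ge1$. If $\Lambda\ge\Lambda_t(w)$, then $(P_t-\Lambda P'_t)(H_t(w))\le0$, so the sign change lies inside the half-line $H_t(w)$. Therefore
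$$(P_t-\Lambda P_t')^+(A)\le\Pr[\Omega_t,\,G_t>w,\,X_t\in A].\tag{8}$$
Taking $\Lambda=e^\varepsilon$ and using $\mathbf 1_{G_t>w}\le e^{w(G_t-w)}$ proves (c).

For (b), take $\Lambda=\Lambda_t(w)$. By (7), (8) and the Markov property,
$$\begin{aligned}(P_{t'}-\Lambda P_{t'}')(H_{t'}(w'))&\le\Pr[\Omega_t,\,G_t>w,\,G_{t'}>w']\\&\le\mathbb E\big[\mathbf 1_{\Omega_t}e^{(w-rw')(G_t-w)+w'(G_{t'}-w')}\big]\\&=M_t(w)\,e^{-w'^2/2-(w-rw')^2/2}.\end{aligned}$$
The equality holds because $G_{t'}-rG_t\sim\mathcal N(0,1-r^2)$ is independent of $W|_{[0,V_t]}$. Divide by $P'_{t'}(H_{t'}(w'))$ and use (7). ∎

**Main proof.** Let $\rho=1$. Measure $C_0$, $c$ and $R$ in units of $\sigma$, so that $\sigma=1$, $V_t=t$ and $D_t=R+c(t-1)$.

*Upper bound.* Put $p=\varepsilon/(1200R)$ and $\beta=c/p$. We show that $\delta_T(\varepsilon)\le\delta$ whenever
$$T\ge2^{16}L/p^2\qquad\text{and}\qquad\beta\le2^{-16}/\log^2L.\tag{9}$$
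In the original units this is the claimed bound. Monotonicity extends it to $\lambda>0$.

Let $t_j=4^j\lceil2^{16}/p^2\rceil$ and $u_j=p\sqrt{t_j}$, so that $u_j=2^ju_0$ and $u_0\ge256$. Let $J$ be the first index with $u_J^2\ge8L$. Then $J\le\log L$ and $t_J\le T$. Set $w_j=a_ju_j$, where
$$a_0=1,\qquad a_{j+1}=a_j-u_j^{-1/2}-\frac1{4J}\quad(j<J).$$
Since $\sum_ju_j^{-1/2}\le\frac14$, every $a_j$ lies in $[\frac12,1]$.

On $\Omega_t$ we have $W(v)>-R-cv$ for all $v\le t$. The crossing formula for a Brownian bridge gives
$$\Pr[\Omega_t\mid W(t)]\le1-e^{-2R(R+ct+W(t))_+/t}\le2R\Big(\frac Rt+c+\frac{(G_t)_+}{\sqrt t}\Big).$$
Each of $R/t_j$, $c$, $1/\sqrt{t_j}$ and $w_j/\sqrt{t_j}$ is at most $p$. Using $\mathbb E(G+w)_+\le w+1$ and (5), we obtain
$$M_{t_j}(w_j)\le8Rp,\qquad\Pr[\Omega_{t_0},\,G_{t_0}>w_0]\le8Rp\,\bar\Phi(w_0).$$

At the first time, $m_{t_0}u_0=pD_{t_0}\le Rp+2^{16}\beta\le2$. Integrating the first bound in (5) gives
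$$\frac{\bar\Phi(w_0)}{\bar\Phi(w_0+2m_{t_0})}\le e^{2m_{t_0}(1+w_0+2m_{t_0})}\le e^5 .$$
So Lemma A.7(a) yields $\Lambda_{t_0}(w_0)\le1+8e^5Rp$.

Now apply Lemma A.7(b) from $t_j$ to $t_{j+1}$, where $r=\frac12$. Write $m=m_{t_{j+1}}$. Then $m\le1/u_{j+1}+\beta u_{j+1}\le u_{j+1}$, and
$$2mw_{j+1}+2m^2\le4+16\beta u_j^2,\qquad\frac{(w_j-w_{j+1}/2)^2}2\ge\frac{u_j}2+\frac{u_j^2}{32J^2}.$$
By (9), $16\beta\le1/(32J^2)$. With (5), this gives
$$\Lambda_{t_{j+1}}(w_{j+1})-\Lambda_{t_j}(w_j)\le8Rp\cdot24u_j\,e^{4-u_j/2}.$$
These bounds sum to less than $Rp$, because $u_j\ge256\cdot2^j$. Thus $\Lambda_{t_J}(w_J)\le1+1200Rp\le e^\varepsilon$. Lemma A.7(c) now gives
$$\delta_T(\varepsilon)\le8Rp\,e^{-u_J^2/8}\le\varepsilon e^{-L}=\delta .$$

*Lower bound, first term.* In all three constructions below, the first drift is $c\operatorname{sgn}s$, which moves $\pm C_0$ to $\pm R$. By monotonicity in $\sigma$, it suffices in each case to exhibit one noise level at which $\delta_T(\varepsilon)>\delta$.

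Use no drift after the first step. If $R^2L=4\varepsilon^2T$, then (5) and (6) give, for $L\ge3$,
$$\delta_T(\varepsilon)\ge\tfrac\varepsilon2\bar\Phi(\sqrt L/2)>\varepsilon e^{-L}.$$
In the original units, $\sigma_\star^2\ge R^2L/(4\varepsilon^2T)$.

*Lower bound, second term, for $L<e^{1000}$.* After the first step, use the drift $c\operatorname{sgn}(s-U_t)$, with independent thresholds satisfying $\Pr[U_t<s]=e^{cs}/(2\cosh cs)$. The transition density from $s$ to $s'$ is
$$\varphi_1(s'-s)\,e^{-c^2/2}\,\frac{\cosh cs'}{\cosh cs}.$$
After $k$ such steps from $s$, the law is therefore the mixture of $\mathcal N(s\pm ck,k)$ with weights $e^{\pm cs}/(2\cosh cs)$. The probabilities that the two runs end on the positive axis tend to $(1\pm\tau)/2$, where $\tau=\mathbb E\tanh(cR+cG)$. By monotonicity in $T$,
$$\delta_T(\varepsilon)\ge\frac{1+e^\varepsilon}2\Big(\tau-\tanh\frac\varepsilon2\Big)\quad\text{for all }T.$$

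Since $c^2\le cR$, Chebyshev's inequality gives an absolute constant $K_0$ such that $\tau\ge0.6$ when $cR\ge K_0$. When $cR\le K_0$,
$$\tau=\int_0^{cR}\mathbb E\operatorname{sech}^2(y+cG)\,dy\ge cR/K_1$$
for an absolute constant $K_1$. So $cR=K_1\varepsilon$ implies $\tau\ge0.6\varepsilon$, and then $\delta_T(\varepsilon)\ge\varepsilon/10>\delta$. In the original units, $\sigma_\star^2\ge cR/(K_1\varepsilon)$. This suffices because $\log L$ is bounded.

*Lower bound, second term, for $L\ge e^{1000}$.* Let $q=(\log L)/100\ge10$, and suppose $cR=\varepsilon/q^2$. Then $c\le1$. We show that $\delta_T(\varepsilon)>\delta$ for all $T$, using a drift that repels from a decelerating path. Define
$$n=\lceil e^{48q}/c^2\rceil,\qquad N=\lceil ne^{48q}\rceil,\qquad p=\varepsilon/R=cq^2,\qquad Q=p^2n,$$
$$h_t=\max\Big\{1,\ q-\frac1{48}\log\frac{\max\{t,n\}}n\Big\},\qquad p_t=ch_t^2,\qquad k_t=\frac{p_t}{p_{t+1}}-1 .$$
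Then $p_t=p$ for $t\le n$, $k_t=0$ for $t<n$, and $p_N=c$. For $t\ge n$ we have $h_t-h_{t+1}\le1/(48t)$, so
$$0\le k_t\le\frac1{16\,t\,h_{t+1}},\qquad\frac{p_{t+1}k_t^2}{4c}\le\frac1{1024\,t^2}.\tag{10}$$

Let $y_t=p_1+\dots+p_t$, and let $Z_t$ be the position of the chain minus $y_t$. For $1\le t<N$ use the drift $b_t=\Pi_c(k_tZ_t)$. For $t\ge N$ use $c\operatorname{sgn}(s-y_N)$. By monotonicity we may assume $T\ge N$.

We test whether the final position exceeds $y_N$. Let $u(z)$ be the probability of this event given $Z_N=z$. Symmetry and monotonicity give $u(z)\ge\frac12$ for $z>0$. Also $u(z)\le e^{cz}$ for all $z$, because $e^{c(s-y_N)}$ is a supermartingale along the chain until it reaches $[y_N,\infty)$.

At time $n$, the two runs have laws $\mathcal N(\pm R,n)$. Relative to the run started at $0$, these laws have densities $e^{-R^2/(2n)\pm\varepsilon(1+\zeta)}$, where $\zeta=Z_n/(pn)$. In that reference run, change measure so that $\eta_t=\xi_t-p_t$, for $t\le N$, are independent standard normals. This introduces the weight $\exp(-\sum p_t\eta_t-\frac12\sum p_t^2)$, with sums over $1\le t\le N$.

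Now $Z_0=b_0=0$ and $Z_{t+1}=Z_t+b_t+\eta_{t+1}$. Since $p_{t+1}(1+k_t)=p_t$, telescoping $p_tZ_t$ gives
$$\sum_{t=1}^Np_t\eta_t=cZ_N-\Gamma,\qquad\Gamma=\sum_{t=n}^{N-1}p_{t+1}(b_t-k_tZ_t).$$
With expectations under the new measure, we obtain
$$\delta_T(\varepsilon)\ge2e^{\varepsilon/2-R^2/(2n)-\frac12\sum p_t^2}\;\mathbb E\big[F\sinh\big(\varepsilon(\tfrac12+\zeta)\big)\big],\qquad F=u(Z_N)e^{\Gamma-cZ_N}\le e^\Gamma,\tag{11}$$
where $\zeta\sim\mathcal N(0,1/Q)$.

We next bound $\Gamma$. Let $B_t=\eta_1+\dots+\eta_t$, and write $\|Z\|_*^2=\sum_{t=n}^NZ_t^2/t^2$. Hardy's inequality states that $\sum_t\big(t^{-1}\sum_{i\le t}a_i\big)^2\le4\sum_ia_i^2$. Since $|b_t|\le|Z_t|/(16t)$, it gives $\|Z\|_*\le\|B\|_*+\frac18\|Z\|_*$, and so $\|Z\|_*\le2\|B\|_*$. By (10) and the inequality $(x-c)_+\le x^2/(4c)$,
$$|\Gamma|\le\|Z\|_*^2/1024\le\|B\|_*^2/256 .$$
As a quadratic form in $\eta$, $\|B\|_*^2$ has eigenvalues $\alpha_i\in[0,4]$, again by Hardy's inequality. Its trace is $\sum_{t=n}^N1/t\le50q$. Hence
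$$\mathbb Ee^{2\Gamma}\le\prod_i(1-\alpha_i/64)^{-1/2}\le e^q .$$

The integrand in (11) is negative only when $\zeta<-\frac12$. There, $|\sinh(\varepsilon(\frac12+\zeta))|\le\varepsilon e^{-\zeta}$. A Chernoff bound gives $\mathbb E[e^{-2\zeta};\,\zeta<-\frac12]\le e^{1-Q/8}$. By Cauchy–Schwarz and $Q\ge e^{48q}$, the negative part has expectation at most
$$\varepsilon e^{q-Q/16}\le\varepsilon e^{-Q/32}.$$

For the positive part, consider the event
$$Z_N>0,\qquad|B_N|\le4\sqrt N,\qquad\|B\|_*^2\le400q,\qquad|\zeta|\le\tfrac14 .$$
By symmetry and Markov's inequality, its probability is at least $\frac12-\frac1{16}-\frac18-\frac{16}Q\ge\frac14$. On this event, $|\Gamma|\le2q$ and
$$Z_N\le|B_N|+\frac{\sqrt N}{16}\|Z\|_*\le7\sqrt{qN}.$$
Since $N\le2c^2n^2$, it follows that $cZ_N\le10Q/q^{7/2}\le Q/100$. So the positive part has expectation at least
$$\frac\varepsilon{32}e^{-2q-Q/100}\ge2\varepsilon e^{-Q/32}.$$

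Finally, $R^2/n=\varepsilon^2/Q\le1$. Both $Q$ and $\sum p_t^2$ are at most $p^2N\le4q^4e^{96q}<L$. Thus (11) gives $\delta_T(\varepsilon)>\varepsilon e^{-L}=\delta$. In the original units, $\sigma_\star^2\ge10^{-4}cR\log^2L/\varepsilon$. ∎

### A.3 Theorem 4.3: With Regularization

**Preliminaries.** We keep the notation of Lemma A.7. Summing the geometric series gives
$$m_t=\kappa\,\frac{(\lambda C_0/C_1)\rho^t+1-\rho^t}{\sqrt{1-\rho^{2t}}},\qquad\frac{V_t}{V_{t+k}}\le\rho^{2k}.$$
Set
$$t_*=\Big\lceil\frac{\log(2+2\kappa\lambda C_0/C_1)}{\gamma\lambda}\Big\rceil,\qquad k=\Big\lceil\frac{\log4}{\gamma\lambda}\Big\rceil,\qquad b=2\kappa+4 .$$
Then $\rho^k\le\frac14$. For $t\ge t_*$ we have $m_t\le\kappa+1$, so (5) gives
$$\bar\Phi(w+2m_t)\ge e^{-(w+b)^2/2}.\tag{12}$$

**Lemma A.8.** *For every $n\ge1$, $\Pr[\Omega_{t_*+nk}]\le\exp(-n\bar\Phi(\kappa+1)/3)$.*

*Proof.* On this event, $G_{t_*+jk}\in A:=(-\kappa-1,\infty)$ for $j=1,\dots,n$. The variables $G_{t_*+jk}$ form a Markov chain with standard normal marginals. Its transition operators have the form $\mathsf U_rf(x)=\mathbb Ef(rx+\sqrt{1-r^2}\,G)$ with $r\le\frac14$.

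Nelson's (1973) hypercontractive inequality states that $\|\mathsf U_rf\|_2\le\|f\|_{1+r^2}$ in Gaussian norms. With Hölder's inequality,
$$\|\mathsf U_r(\mathbf 1_Af)\|_2\le\|\mathbf 1_Af\|_{6/5}\le\Phi(\kappa+1)^{1/3}\|f\|_2 .$$
Applying this $n$ times, starting from $f=1$, bounds the probability by $\Phi(\kappa+1)^{n/3}$. ∎

**Main proof.** *Part 1.* Define
$$w_j=2^j\Big(40b+4\sqrt{\log(4/\varepsilon)}\Big),\qquad n=\Big\lceil\frac{6w_0^2}{\bar\Phi(\kappa+1)}\Big\rceil,\qquad t_j=t_*+(n+j)k .$$
Lemma A.7(a), Lemma A.8 and (12) give
$$\Lambda_{t_0}(w_0)\le1+e^{-2w_0^2+(w_0+b)^2/2}\le1+\varepsilon/2 .$$
From $t_j$ to $t_{j+1}$ we have $r\le\frac14$, so $w_j-rw_{j+1}\ge w_j/2$. The increment in Lemma A.7(b) is then at most
$$e^{2bw_j+b^2/2-w_j^2/8}\le e^{-w_j^2/16}\le(\varepsilon/4)^{4^j}.$$
These bounds sum to at most $\varepsilon/2$, so $\Lambda_{t_j}(w_j)\le e^\varepsilon$ for all $j$. By Lemma A.7(c), $\delta_{t_j}(\varepsilon)\le e^{-4^j}$. This is at most $\delta$ for $j=\lceil\log\log(e/\delta)\rceil$.

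Finally, $k\le3/(\gamma\lambda)$, and (5) gives $n\le Ke^{\kappa^2/2+2\kappa}\log(2/\varepsilon)$. So this $t_j$ is at most the stated number of steps.

*Part 2.* Take single steps, so that $r\le\rho$, and set $w_{j+1}=(w_j-w_j^{3/4})/\rho$. If $w_0$ is large enough, then $w_{j+1}\ge\rho^{-1/2}w_j$ and $\sum_jw_j^{-1/4}\le\frac12$. Hence
$$w_j=\rho^{-j}w_0\prod_{i<j}(1-w_i^{-1/4})\ge\rho^{-j}w_0/2 .$$
After time $t_*$, the increments in Lemma A.7(b) are at most $\exp(bw_j/\rho+b^2/2-w_j^{3/2}/2)$. Enlarge $w_0$ so that they sum to at most $\varepsilon/2$.

By Lemmas A.7(a) and A.8, there is $t\ge t_*$ with $\Lambda_t(w_0)\le1+\varepsilon/2$. Lemma A.7(c) then gives
$$\delta_{t+j}(\varepsilon)\le\exp(-\rho^{-2j}w_0^2/8)\quad\text{for all }j\ge0 .$$
Conversely, zero drift and (6) give $\delta_T(\varepsilon)\ge\frac\varepsilon2\bar\Phi(\varepsilon\sqrt{V_T}/C_0)$, and $V_T=\Theta(\rho^{-2T})$.

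*Part 3.* Fix $\eta\in(0,1)$. If $\kappa^2=2(1-\eta)\log T$, part 1 requires only $T^{1-\eta+o(1)}$ steps. So this noise level suffices for large $T$.

If $\kappa^2=2(1+\eta)\log T$, use the drift $c\operatorname{sgn}s$ at every step. The run from $C_0$ stays positive as long as $G_t>-m_t$, and $m_t\ge\kappa(1-\rho^t)$. The probability that it leaves the positive axis by time $T$ is therefore at most
$$\pi_T=\sum_{t=1}^Te^{-\kappa^2(1-\rho^t)^2/2}=\sum_{t=1}^TT^{-(1+\eta)(1-\rho^t)^2}.$$
Choose $t_1$ with $(1+\eta)(1-\rho^{t_1})^2>1$. Each of the first $t_1$ terms tends to zero, and so does the sum of the others. By symmetry,
$$\delta_T(\varepsilon)\ge1-(1+e^\varepsilon)\pi_T\to1 .$$
Since $\eta$ was arbitrary, $\sigma_\star(T)$ corresponds to $\kappa^2=(2+o(1))\log T$. Substituting $1-\rho^2=\gamma\lambda(2-\gamma\lambda)$ into the definition of $\kappa$ gives the claim. ∎
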